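\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\dist}{dist}

\title{Learning parabolic Green's functions from one\\ input-output pair in polynomial time}
\author{Claude}
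\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boull\'e, Kim, Shi, and Townsend proved that the Green's function $G$ of a parabolic equation with bounded measurable coefficients in $n$ space dimensions can be learned from $\mathcal{O}(\epsilon^{-(n+2)/2}\log(1/\epsilon))$ solutions of the equation and its adjoint. Their relative $L^1$ error is $\epsilon$ times a factor that depends on the quality of the data. We show that, on Lipschitz domains, one solution is enough and can be used efficiently. The forcing term is a single sample of an explicit Gaussian process. The algorithm reads the response at $\epsilon^{-\mathcal{O}(1)}$ grid points, tolerates arbitrary errors of size $\epsilon^{\mathcal{O}(1)}$ in these values, performs $\epsilon^{-\mathcal{O}(1)}$ arithmetic operations, and recovers $G$ to relative $L^1$ error $\epsilon$ with high probability. There is no adjoint query and no quality factor, and the coefficient matrix need not be symmetric. The proof uses causality: $G$ is multilinear in the short-time propagators, so very noisy estimates of them can be multiplied without creating bias. We also show that randomness is necessary when $n\ge2$, and that a polynomial amount of data must be read.
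\end{abstract}

\section{Introduction}

Operator learning seeks to recover the solution operator of an unknown partial differential equation (PDE) from forcing terms and their responses. Each training pair costs an experiment or a simulation, so the basic theoretical question is how many pairs are needed. A small count is only meaningful if the cost is not moved elsewhere, for instance into an enormous resolution or precision in each experiment.

For time-dependent equations with rough coefficients, the first answer was given by \citet{BKST}, whose number of pairs grows algebraically with the accuracy. In this paper we reduce that number to one, while keeping resolution, precision, and running time polynomial.

\subsection{Parabolic Partial Differential Equations}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain and let $\U=\Omega\times[0,T]$. We study
\begin{equation}\label{eq:pde}
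u_t-\nabla\cdot(A(x,t)\nabla u)=f\ \text{ in }\U,\qquad u=0\ \text{ on }\partial\Omega\times[0,T],\qquad u(\cdot,0)=0.
\end{equation}
The unknown matrix $A$ belongs to the class $\cA$ of real measurable matrix fields such that
\[
A(x,t)\zeta\cdot\zeta\ge\lambda|\zeta|^2,\qquad |A(x,t)\zeta|\le\Lambda|\zeta|,\qquad \zeta\in\R^n.
\]
Only $\Omega$, $T$, and $0<\lambda\le\Lambda$ are known. We assume no symmetry, and no continuity in either variable. The weak solution is
\[
u(x,t)=\int_0^t\!\!\int_\Omega G(x,t,y,s)f(y,s)\dd y\dd s,
\]
and the task is to approximate the Green's function $G$ in $L^1(\U\times\U)$.

\subsection{Challenges and Contributions}

We cut $[0,T]$ into $N$ short steps and inject fresh Gaussian noise at the start of each. Correlating the state at the end of a step with the noise injected in that step gives an estimate of the corresponding propagator. Three difficulties must be overcome to obtain $G$ from these estimates.

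\paragraph{The local estimates are not accurate.}
The coefficients can change completely from one step to the next, and each step is observed once. Hence the error of each estimate is at least of order one, however large $N$ is. On the other hand, each propagator occurs only once in the product that defines $G$, so multiplying the estimates creates no bias. We embed this product in an analytic family and keep only $K=\mathcal{O}(\log(1/\epsilon))$ Taylor coefficients. The truncation error is exponentially small in $K$, and we prove that the variance is at most $C^KN^{-c}$.

\paragraph{Truncating a propagator destroys conservation.}
A propagator must be localized before it can be estimated with bounded variance. A naive cutoff creates a small spurious drift, which accumulates over $N$ steps. We avoid this by using a cutoff radius that grows logarithmically as the output frequency decreases.

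\paragraph{The experiment is never reset.}
The response to earlier noise is still present at each step, so the estimates are dependent. Generic bounds for Gaussian polynomials lose a factor $K^{cK}$, which is not polynomial in $1/\epsilon$. We prove a moment inequality for time-ordered products that loses only $C^K$.

\subsection{Main Theoretical Results}

Our first result, Theorem~\ref{thm:structure}, is deterministic. It states that the propagator over any number of steps is approximated, with an error exponentially small in $K$, by an explicit polynomial of degree $K$ in the short-time propagators. The second, Theorem~\ref{thm:moment}, is the moment inequality.

Together they give the main result, Theorem~\ref{thm:main}. For any $\epsilon,\delta\in(0,1/2]$, \emph{one} input-output pair of \eqref{eq:pde} yields an approximant with
\[
\|G-\tilde G\|_{L^1(\U\times\U)}\le\epsilon\,\|G\|_{L^1(\U\times\U)}
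\]
with probability at least $1-\delta$. The number of point values that are read, their inverse precision, and the running time are polynomial in $1/(\epsilon\delta)$. In comparison, \citet{BKST} use $\mathcal{O}(\epsilon^{-(n+2)/2}\log(1/\epsilon))$ pairs, query the adjoint, assume that $A$ is symmetric, and obtain the relative error $\mathcal{O}(\Gamma_\epsilon^{-1/2}\epsilon)$, where $\Gamma_\epsilon\le1$ depends on the unknown operator. Proposition~\ref{prop:lower} gives two complementary lower bounds.

\subsection{Related Works}

For elliptic equations, the algebraic rate of \citet{BT} was improved to a polylogarithmic number of pairs by \citet{SO} and by \citet{BHT}. The latter paper notes that its techniques can be adapted to time-dependent problems. Without the adjoint, \citet{BHOT} obtain algebraic rates, and \citet{GO} obtain polylogarithmic rates for asymptotically smooth kernels. In all these results the number of pairs tends to infinity as $\epsilon\to0$.

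Results with a fixed number of experiments are known under additional assumptions on the coefficients. \citet{BU} recover regular elliptic coefficients from finitely many interior solutions. \citet{HLO} use one white noise source for the wave equation with a smooth metric. \citet{ASS} show that one random experiment identifies coefficients in a finite-dimensional class, including time-independent heat conductivities. In statistics, one trajectory of a stochastic heat equation is used to estimate a regular \citep{AR} or piecewise constant \citep{TT} diffusivity. These results do not give a uniform rate over $\cA$, whose members can oscillate at all scales in space and time.

Several of our tools have antecedents. Identification by cross-correlation with white noise is classical \citep{LS}. Products over increasing indices give unbiased moment estimators in \citet{KV}. Truncating a Taylor series after mapping a disc into a neighbourhood of $[0,1]$ is the interpolation device of \citet{Bar}. Our sum over resolutions resembles multilevel Monte Carlo \citep{Gil}, the second moment estimate for weak noise is in the spirit of \citet{Bol}, and the decay estimate in Lemma~\ref{lem:calculus} uses the hole-filling argument of \citet{Wid}.

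\subsection{Organization of the Paper}

Section~\ref{sec:background} fixes notation and recalls classical estimates. Section~\ref{sec:structure} contains the deterministic approximation result and Section~\ref{sec:moment} the moment inequality. Section~\ref{sec:learning} describes the algorithm and proves the main theorem and the lower bounds. Section~\ref{sec:discussion} discusses limitations.

\section{Background and a Discrete Energy Norm}\label{sec:background}

The letters $C,c>0$ denote constants that depend only on $\Omega,T,\lambda,\Lambda$ and may change from line to line. Unmarked norms are $L^2$ norms or the associated operator norms.

\subsection{Classical Estimates for Green's Functions}

Extend $A$ by $\lambda I$ outside $\U$, and extend $G$ by zero when $x\notin\Omega$ or $y\notin\Omega$. For $s<t$, the Gaussian bound \citep{Aro,CDK} and the maximum principle give
\begin{equation}\label{eq:gauss}
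0\le G(x,t,y,s)\le\frac{C}{(t-s)^{n/2}}e^{-c|x-y|^2/(t-s)},\qquad \int G\dd x\le1,\qquad\int G\dd y\le1.
\end{equation}
Combining this with the interior and boundary H\"older estimates \citep[Chap.~III, \S10]{LSU}, there is $\mu\in(0,1)$ such that, whenever $t-s\ge\sigma$ and $t'-s'\ge\sigma$,
\begin{equation}\label{eq:holder}
|G(x,t,y,s)-G(x',t',y',s')|\le\frac{C}{\sigma^{(n+\mu)/2}}\bigl(|x-x'|+|y-y'|+|t-t'|^{\frac12}+|s-s'|^{\frac12}\bigr)^\mu.
\end{equation}
We also need the following two bounds, where $d=\dist(x,\R^n\setminus\Omega)$:
\begin{equation}\label{eq:mass}
0\le1-\int G(x,t,y,s)\dd y\le Ce^{-cd^2/(t-s)},\qquad\qquad\|G\|_{L^1(\U\times\U)}\ge c.
\end{equation}
For the first, we may assume that $d^2/(t-s)$ is large. Let $w$ be the solution on $\R^n$ that starts at time $s$ from the indicator of $\{|y-x|>d/2\}$. The whole-space kernel has unit mass and a Gaussian bound, so $w\ge1/2$ on $\partial B_d(x)\times(s,t)$ and $w(x,t)\le Ce^{-cd^2/(t-s)}$. The maximum principle in $B_d(x)$ gives $1-\int G\dd y\le2w$. For the second, let $u$ solve \eqref{eq:pde} with $f=1$. Testing with $u$ gives $\|G\|_{L^1}=\int_\U u\ge\lambda\|\nabla u\|^2$, and testing with a fixed bump function gives $\|\nabla u\|\ge c$.

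The adjoint equation becomes an equation of the same class after time reversal. Hence these estimates also hold with the roles of $x$ and $y$ exchanged.

\subsection{Definitions and Notation}

Let $N$ be a large power of two and $h=(T/N)^{1/2}$. Unless stated otherwise, we use the rescaled variables $(x/h,t/h^2)$. The domain becomes $\Omega_h\times[0,N]$ with $\Omega_h=h^{-1}\Omega$. The rescaled Green's function satisfies \eqref{eq:gauss}, \eqref{eq:holder}, and the first bound of \eqref{eq:mass} with the same constants. For $t=1,\dots,N$, the \emph{propagator} $U_t$ is the operator on $L^2(\R^n)$ with kernel $G(x,t,y,t-1)$.

A \emph{cell} is a cube $\square_p=p+[0,1)^n$ with $p\in\Z^n$, and $d(p)$ is its distance to $\R^n\setminus\Omega_h$. Let $\cZ$ be the set of $p$ such that $\square_p$ meets $\Omega_h$, and let $\cH\subset L^2(\R^n)$ consist of the functions supported in these cells. Each $U_t$ maps into $\cH$ and vanishes on $\cH^\perp$. We complexify $\cH$ when needed.

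For a function $v$, we write $v_p=v(p+\cdot)\in L^2(\square_0)$ and denote its mean by $\bar v_p$. An operator $X$ then has blocks $X_{pq}$ acting on $L^2(\square_0)$. Let $\Pi_m$ be the orthogonal projection onto functions that are constant on dyadic cubes of side $2^{-m}$. We use the orthonormal Haar basis $e_\alpha$, $\alpha=(p,i)\in\Z^n\times\{1,2,\dots\}$. Here $e_{p,i}$ is the translate of $e_{0,i}$ to $\square_p$, and the elements with $i\le2^{nm}$ span the range of $\Pi_m$. For $\alpha=(p,i)$ and $\beta=(q,i')$, set
\begin{equation}\label{eq:weights}
\omega_{\alpha\beta}=c_n(ii')^{-2}(1+|p-q|)^{-n-1},
\end{equation}
with $c_n>0$ chosen so that all row and column sums of $\omega$ are at most one. Finally, $\be_1,\dots,\be_n$ are the coordinate vectors, and $\partial$ is the difference operator $(\partial v)_p=v_p-v_{p+\be_1}$ on $L^2(\R^n)$.

\subsection{The Discrete Energy Norm}

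Define a self-adjoint operator $0\le D\le I$ on $\cH$ by
\[
\|Dv\|^2=\|v-\Pi_0v\|^2+\frac1{4n}\sum_{p\in\Z^n}\sum_{l=1}^n|\bar v_{p+\be_l}-\bar v_p|^2.
\]
Thus $D^2$ is a finite difference Dirichlet Laplacian on the cell averages and the identity on their orthogonal complement. It commutes with each $\Pi_m$ and does not depend on $A$.

\begin{lemma}\label{lem:D}
For $v\in\cH$ and $r\ge1$, we have
\begin{gather}
\sum_{p\in\Z^n}\sum_{|q-p|\le r}\|v_q-\bar v_p\|^2+\sum_{d(p)\le r}\|v_p\|^2\le Cr^{n+2}\|Dv\|^2,\label{eq:poincare}\\
c\|Dv\|\le\inf_{w\in H^1_0(\Omega_h)}\bigl(\|v-w\|+\|\nabla w\|\bigr)\le C\|Dv\|.\label{eq:Kfun}
\end{gather}
Moreover, $\|\partial v\|\le C\|Dv\|$ and $\|D^{-1}\|\le C\sqrt N$. For every operator $B$ on $\cH$ and every $e_\alpha\in\cH$,
\begin{equation}\label{eq:agmon}
\|Be_\alpha\|^2\le C\|B\|\,\|BD\|.
\end{equation}
\end{lemma}

\begin{proof}
Telescoping gives $\|\bar v_{\cdot+k}-\bar v\|_{\ell^2}\le C|k|\|Dv\|$ for $k\in\Z^n$. Together with $\|v-\Pi_0v\|\le\|Dv\|$, this bounds $\|\partial v\|$ and the first sum in \eqref{eq:poincare}. Since $\Omega$ satisfies an exterior cone condition and $h$ is small, each $p$ with $d(p)\le r$ lies within distance $Cr$ of some $p'\notin\cZ$. As $\bar v_{p'}=0$, the second sum is bounded by the first one with $Cr$ in place of $r$.

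The left inequality in \eqref{eq:Kfun} follows from $D\le I$ and the bound $\|Dw\|\le C\|\nabla w\|$, which is the Poincar\'e inequality on pairs of adjacent cells. For the right inequality, let $(\psi_p)$ be a translation-invariant smooth partition of unity, with $\psi_p$ supported within distance one of $\square_p$. Take $w=\sum_{d(p)>2}\bar v_p\psi_p$ and apply \eqref{eq:poincare} with $r$ constant.

Since $\cZ$ has diameter at most $C\sqrt N$, summing along lines parallel to $\be_1$ gives $\|v\|\le C\sqrt N\|\partial v\|$. Summing differences of squared norms along such a line gives $\|v_p\|^2\le2\|v\|\|\partial v\|\le C\|v\|\|Dv\|$. Applying this to $v=B^*w$ with $\|w\|=1$ proves \eqref{eq:agmon}.
\end{proof}

\section{Polynomial Approximation of Parabolic Propagators}\label{sec:structure}

Errors in a propagator are harmless over many steps if they are small in the norm
\[
\|X\|_D=\|D^{-1}XD^{-1}\|.
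\]
This norm plays the role that the $L^\infty$ norm plays for perturbations of $A$. In this section we approximate $U_t$ in this norm by expressions that can be estimated from data, and then approximate long products.

\subsection{Stable Operators}

\begin{definition}[Stable operators]
Let $0<\kappa\le1$. An operator $V$ on $\cH$ is $\kappa$-stable if $\|I-V\|_D\le1/\kappa$ and
\[
\max\{\|Vv\|^2,\|V^*v\|^2\}\le\|v\|^2-\kappa\|Dv\|^2,\qquad v\in\cH.
\]
\end{definition}

The $\kappa$-stable operators form a convex set, which contains the reference operator $U_\circ=I-D^2$.

\begin{lemma}\label{lem:stable}
There is a constant $\kappa_0>0$ such that every $U_t$ is $\kappa_0$-stable.
\end{lemma}

\begin{proof}
Shift the time interval to $(0,1)$ and write $U=U_t$. Let $v\in\cH$ be real, and let $u$ solve the homogeneous equation with initial value $v'=v1_{\Omega_h}$. The energy identity gives
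\[
E:=\|v\|^2-\|Uv\|^2\ge\|v-v'\|^2+2\lambda\int_0^1\|\nabla u(s)\|^2\dd s.
\]
Choose $s\in(0,1)$ with $u(s)\in H_0^1$ and $\|\nabla u(s)\|^2\le E/(2\lambda)$. Testing the equation on $(0,s)$ with the fixed function $u(s)$ gives $|\langle v'-u(s),u(s)\rangle|\le CE$. Hence
\[
\|v'-u(s)\|^2=\|v'\|^2-\|u(s)\|^2-2\langle v'-u(s),u(s)\rangle\le CE.
\]
Taking $w=u(s)$ in \eqref{eq:Kfun} yields $\|Dv\|^2\le CE$. The same argument applies to $U^*$.

Next, the quantity $\|(I-U)v\|+\|\nabla u\|_{L^2(\Omega_h\times(0,1))}$ is at most $C\|v\|$. If $v\in H^1_0$, it is also at most $C\|\nabla v\|$, by the energy estimate for $u-v$. By \eqref{eq:Kfun}, it is therefore at most $C\|Dv\|$. It follows that $|\langle(I-U)v,w\rangle|\le C\|Dv\|\|w\|$ for all $w$, while for $w\in H_0^1$,
\[
|\langle(I-U)v,w\rangle|=\Bigl|\int_0^1\!\!\int A\nabla u\cdot\nabla w\Bigr|\le C\|Dv\|\|\nabla w\|.
\]
Another application of \eqref{eq:Kfun} gives $\|I-U\|_D\le C$.
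\end{proof}

\begin{lemma}\label{lem:calculus}
Let $V,V_1,\dots,V_J$ be $\kappa$-stable. There are $C$ and $\nu\in(0,1)$, depending only on $\kappa$, such that the following hold.
\begin{enumerate}
\item[(a)] We have $\|DVv\|\le2\kappa^{-1}\|Dv\|$. If $\|X\|_D\le\kappa^2/10$, then $V+X$ is $\kappa/2$-stable.
\item[(b)] If $v_j=V_jv_{j-1}+Dg_j$, then $\sum_{j=0}^J\|Dv_j\|^2\le C\|v_0\|^2+C\sum_{j=1}^J\|g_j\|^2$.
\item[(c)] We have $\|V_J\cdots V_1D\|\le C(J+1)^{-2\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $\|DVv\|\le\|Dv\|+\|(I-V)v\|$. Consequently,
\[
\|Vv+Dg\|^2\le\|v\|^2-\kappa\|Dv\|^2+4\kappa^{-1}\|Dv\|\|g\|+\|g\|^2.
\]
Taking $g=D^{-1}Xv$, and arguing likewise for the adjoints, proves (a). For (b), apply Young's inequality, sum over $j$, and use $\|Dv_J\|\le\|v_J\|$ for the last term.

Stability is preserved by taking adjoints, so for (c) it suffices to bound $\|Dv_J\|$ when $v_j=V_jv_{j-1}$. Let $S(l)=\sum_{J-l<j\le J}\|Dv_j\|^2$. If $2l\le J+1$, there is $j_0\in(J-2l,J-l]$ with $l\|Dv_{j_0}\|^2\le S(2l)-S(l)$. For $j\ge j_0$, the sequence $v_j-v_{j_0}$ starts from zero and satisfies the recurrence in (b) with $\|g_j\|\le\kappa^{-1}\|Dv_{j_0}\|$. Hence
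\[
S(l)\le Cl\|Dv_{j_0}\|^2\le C\bigl(S(2l)-S(l)\bigr),
\]
that is, $S(l)\le\frac{C}{C+1}S(2l)$. Iterating from $l=1$ and using $S(J+1)\le C\|v_0\|^2$ proves (c).
\end{proof}

\subsection{Local Reconstruction of a Propagator}

The experiment will give noisy access to $W_t=\partial U_t\partial^*$. We now construct affine maps that approximately recover $U_t$ from $W_t$ and have a controlled effect on noise.

Let $W$ be a block matrix and let $m,R\ge1$ be integers. For $v\in\cH$, put $c_p=\bar v_p$ if $d(p)>R$ and $c_p=0$ otherwise. Define an operator on $\cH$ by
\[
(\cL_{m,R}[W]v)_p=c_p-\sum_{|q-p|\le R}\ \sum_{a=0}^{3R-1}\sum_{b=1}^{3R}\Pi_mW_{p+a\be_1,\,q-b\be_1}\Pi_m(v_q-c_p),\qquad p\in\cZ.
\]
The sums over $a$ and $b$ undo the two differences in $W_t$. Subtracting $c_p$ ensures that noise in $W$ multiplies only local differences of $v$. Indeed, \eqref{eq:poincare} gives
\begin{equation}\label{eq:poincare2}
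\sum_p\sum_{|q-p|\le r}\|v_q-c_p\|^2\le Cr^{2n+2}\|Dv\|^2,\qquad r\ge R.
\end{equation}
Let $R_*=\log_2N$, and let $\Sigma_R=(I+4^RD^2)^{-1}$, which is a low-pass filter. For $1\le m\le R_*$, set
\[
\cL_m[W]=\cL_{m,m}[W]+\sum_{R=m+1}^{R_*}\Sigma_R\bigl(\cL_{m,R}[W]-\cL_{m,R-1}[W]\bigr).
\]
This depends only on $\Pi_mW\Pi_m$. Its linear part is described by the operators
\[
\Theta^m_{\alpha\beta}=\omega_{\alpha\beta}^{-1}\bigl(\cL_m[e_\alpha e_\beta^*]-\cL_m[0]\bigr).
\]

\begin{lemma}\label{lem:local}
For $1\le m\le R_*$, $v\in\cH$, and every operator $B$ on $\cH$ with $\|B\|\le1$,
\begin{align}
\|\cL_m[W_t]-U_t\|_D&\le C2^{-\mu m/4},\label{eq:bias}\\
\sum_{\alpha,\beta}\|B\Theta_{\alpha\beta}^mv\|^2&\le C^m\|BD\|^{1/2}\|Dv\|^2.\label{eq:noise}
\end{align}
\end{lemma}

\begin{proof}
Write $U=U_t$ and $W=W_t$, and let $U1(x)=\int G(x,t,y,t-1)\dd y$.

\emph{Step 1: the projection error.} Taking geometric means of \eqref{eq:holder} with \eqref{eq:gauss}, and then with \eqref{eq:mass}, gives
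\[
\|(I-\Pi_m)U_{pq}\|\le C2^{-\mu m/2}e^{-c|p-q|^2},\qquad\|(I-\Pi_m)(U1)_p\|\le C2^{-\mu m/4}e^{-cd(p)^2}.
\]
Since $(Uv)_p=\sum_qU_{pq}(v_q-\bar v_p)+\bar v_p(U1)_p$, inequality \eqref{eq:poincare} yields $\|(I-\Pi_m)Uv\|\le C2^{-\mu m/4}\|Dv\|$. The same holds for $U^*$. Now
\[
\langle(U-\Pi_mU\Pi_m)v,w\rangle=\langle(I-\Pi_m)Uv,(I-\Pi_m)w\rangle+\langle(I-\Pi_m)v,(I-\Pi_m)U^*\Pi_mw\rangle.
\]
Both $\|(I-\Pi_m)w\|$ and $\|D\Pi_mw\|$ are at most $\|Dw\|$. Therefore $\|U-\Pi_mU\Pi_m\|_D\le C2^{-\mu m/4}$.

\emph{Step 2: the localization error.} With $k=3R\be_1$, telescoping gives
\[
-\sum_{a=0}^{3R-1}\sum_{b=1}^{3R}W_{p+a\be_1,\,q-b\be_1}=U_{pq}-U_{p+k,q}-U_{p,q-k}+U_{p+k,q-k}.
\]
If $|p-q|\le R$, the last three blocks have norm at most $Ce^{-cR^2}$. Comparing with
\[
(\Pi_mU\Pi_mv)_p=c_p+\sum_q\Pi_mU_{pq}\Pi_m(v_q-c_p)-c_p\Pi_m(1-U1)_p,
\]
we see that the component of $(\cL_{m,R}[W]-\Pi_mU\Pi_m)v$ in the cell $p$ has norm at most
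\[
C\sum_qe^{-c\max\{R,|p-q|\}^2}\|v_q-c_p\|+Ce^{-cd(p)^2}|c_p|.
\]
Recall that $c_p=0$ unless $d(p)>R$. By \eqref{eq:poincare} and \eqref{eq:poincare2},
\begin{equation}\label{eq:onesided}
\|(\cL_{m,R}[W]-\Pi_mU\Pi_m)D^{-1}\|\le Ce^{-cR^2}.
\end{equation}
The filters supply the missing factor $D^{-1}$ on the left. Indeed,
\[
\cL_m[W]=\cL_{m,R_*}[W]-\sum_{R=m+1}^{R_*}(I-\Sigma_R)\bigl(\cL_{m,R}[W]-\cL_{m,R-1}[W]\bigr),
\]
where $\|D^{-1}(I-\Sigma_R)\|\le2^R$ and $\|D^{-1}\|\le C2^{R_*}$. Thus \eqref{eq:onesided} gives
\[
\|\cL_m[W]-\Pi_mU\Pi_m\|_D\le C\sum_{R\ge m}2^Re^{-cR^2}\le C2^{-m},
\]
which together with Step 1 proves \eqref{eq:bias}.

\emph{Step 3: the noise.} The linear part of $\cL_{m,R}$ is a sum of $9R^2$ terms indexed by $(a,b)$. Fix one, and write $\alpha=(p+a\be_1,i)$ and $\beta=(q-b\be_1,i')$. When evaluated at $e_\alpha e_\beta^*$ and applied to $v$, this term equals $-\langle v_q-c_p,e_{0,i'}\rangle e_{p,i}$ if $p\in\cZ$, $|p-q|\le R$, and $i,i'\le2^{nm}$. Otherwise it vanishes. In the first case $\omega_{\alpha\beta}^{-1}\le C2^{4nm}R^{n+1}$. Bessel's inequality in $i'$ and \eqref{eq:poincare2} therefore give, for any operator $B'$,
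\[
\sum_{\alpha,\beta}\omega_{\alpha\beta}^{-2}\bigl\|B'(\cL_{m,R}[e_\alpha e_\beta^*]-\cL_{m,R}[0])v\bigr\|^2\le C2^{9nm}R^{4n+8}\|Dv\|^2\sup_{e_\gamma\in\cH}\|B'e_\gamma\|^2.
\]
We apply \eqref{eq:agmon}. For $B'=B$, the supremum is at most $C\|BD\|^{1/2}$. For $B'=B\Sigma_R$, it is at most
\[
C\min\{2^{-R},\|BD\|\}\le C2^{-R/2}\|BD\|^{1/2}.
\]
Summing over $R$ with the triangle inequality proves \eqref{eq:noise}.
\end{proof}

\subsection{Approximation of Long Products}

For $\theta\in(0,1)$, let $\phi(z)=\log(1-\theta z)/\log(1-\theta)$, so that $\phi(0)=0$ and $\phi(1)=1$. Given integers $1\le m_0\le K\le R_*$, define
\begin{equation}\label{eq:family}
\cV[W](z)=U_\circ+\phi(z)\bigl(\cL_{m_0}[W]-U_\circ\bigr)+\sum_{m=m_0+1}^Kz^m\bigl(\cL_m[W]-\cL_{m-1}[W]\bigr).
\end{equation}
For a power series $F=\sum_kF_kz^k$, write $[z^k]F=F_k$ and $\cT_KF=F_0+\dots+F_K$.

\begin{theorem}\label{thm:structure}
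There are constants $\theta$, $m_0$, and $\varrho>1$, independent of $A$, $K$, and $N$, such that
\[
V_t(z):=\cV[W_t](z)+z^{K+1}\bigl(U_t-\cL_K[W_t]\bigr)
\]
is analytic and $\kappa_0/2$-stable for $|z|\le\varrho$. Moreover, for $0\le s<t\le N$,
\begin{equation}\label{eq:truncation}
\bigl\|U_t\cdots U_{s+1}-\cT_K\bigl(\cV[W_t]\cdots\cV[W_{s+1}]\bigr)\bigr\|\le C\varrho^{-K}.
\end{equation}
\end{theorem}

\begin{proof}
For $|z|\le1$, the real part of $\log(1-\theta z)$ lies in $[\log(1-\theta),\log2]$ and its imaginary part lies in $[-\pi/2,\pi/2]$. Given $\gamma\in(0,1)$, we can therefore choose $\theta$ close to one, and then $1<\varrho<\min\{1/\theta,2^{\mu/8}\}$, such that $\phi(z)$ is within distance $\gamma$ of $[0,1]$ for $|z|\le\varrho$. Let $a\in[0,1]$ be the point nearest to $\phi(z)$. By \eqref{eq:bias} and Lemma~\ref{lem:stable},
\[
\|V_t(z)-(1-a)U_\circ-aU_t\|_D\le C\gamma+C\sum_{m\ge m_0}2^{-\mu m/8}.
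\]
This is at most $\kappa_0^2/10$ if $\gamma$ is small and $m_0$ is large. Stability then follows from convexity and Lemma~\ref{lem:calculus}(a).

In particular, the product $\Phi_{t,s}(z)=V_t(z)\cdots V_{s+1}(z)$ has norm at most one for $|z|\le\varrho$, so $\|[z^k]\Phi_{t,s}\|\le\varrho^{-k}$. Since $V_t(1)=U_t$, and $V_t$ agrees with $\cV[W_t]$ modulo $z^{K+1}$, we obtain \eqref{eq:truncation}.
\end{proof}

We fix these constants from now on and set $\Phi_{t,t}=I$.

\section{A Moment Inequality for Time-Ordered Products}\label{sec:moment}

This section does not involve the PDE. Let $\cI$ be a finite set, and let $\xi=(\xi_{t,\beta})$, with $1\le t\le N$ and $\beta\in\cI$, be a standard Gaussian vector. Let $Y=L\xi$ be indexed in the same way. We assume that the real matrix $L$ is \emph{causal}, meaning that $Y_t$ depends only on $\xi_1,\dots,\xi_t$. Given nonnegative weights $\omega_{\alpha\beta}$ whose row and column sums are at most one, define
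\begin{equation}\label{eq:Xi}
\Xi_{t,\alpha\beta}=\omega_{\alpha\beta}\bigl(Y_{t,\alpha}\xi_{t,\beta}-\E\,Y_{t,\alpha}\xi_{t,\beta}\bigr).
\end{equation}
A \emph{chain} of length $|\ba|=k$ is a sequence $\ba=(t_i,\alpha_i,\beta_i)_{i=1}^k$ with $t_1<\dots<t_k$. We write $\Xi_\ba=\prod_i\Xi_{t_i,\alpha_i\beta_i}$. These products have mean zero when $k\ge1$, but they need not be orthogonal. The next theorem shows that treating them as orthonormal costs only an exponential factor.

\begin{theorem}\label{thm:moment}
Suppose that $\|L\|\le\ell$ with $\ell\ge1$. For deterministic vectors $c_\ba$ in a Hilbert space,
\[
\E\Bigl\|\sum_{|\ba|=k}c_\ba\Xi_\ba\Bigr\|^2\le(128\ell^3)^{2k}\sum_{|\ba|=k}\|c_\ba\|^2.
\]
\end{theorem}

We use two standard formulas for Wick products of jointly Gaussian variables \citep[Chap.~3]{Jan}. A product of Wick products is a sum over all partial pairings of the variables in which no pair lies within one factor. Each pairing contributes the product of the covariances of its pairs, times the Wick product of the unpaired variables. The expectation of the product is the sum over the complete pairings of this kind.

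\begin{proof}
By taking components, we may assume that the $c_\ba$ are real numbers. Write $Z=(Y,\xi)=Q\xi$, where $\|Q\|\le2\ell$.

\emph{Step 1.} We claim that, for any $j\ge0$ distinct coordinates $\sigma_1,\dots,\sigma_j$ of $Z$ and any $r\ge0$,
\begin{equation}\label{eq:bessel}
\sum_{|\bb|=r}\bigl|\E[Z_{\sigma_1}\cdots Z_{\sigma_j}\Xi_\bb]\bigr|^2\le(2\ell)^{2r}(8\ell)^{2j}.
\end{equation}
Let $\zeta=(\zeta_{t,\alpha\beta})$ be complex numbers of modulus at most $1/(2\ell)$. Let $S$ be the block diagonal matrix with blocks $(S_t)_{\beta\alpha}=\zeta_{t,\alpha\beta}\omega_{\alpha\beta}$. Schur's test gives $\|SL\|\le1/2$, so
\[
F(\zeta)=\E\prod_{i=1}^j\bigl(Q(I-SL)^{-1}\xi\bigr)_{\sigma_i}
\]
is analytic near this polydisc. If $j\ge1$, the vector of the $j$ factors has norm at most $4\ell|\xi'|$, where $\xi'$ is the projection of $\xi$ onto a real subspace of dimension at most $2j$. Since $\E|\xi'|^{2j}\le(4j)^j$, the inequality of arithmetic and geometric means gives
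\[
|F(\zeta)|\le(4\ell)^jj^{-j/2}\,\E|\xi'|^j\le(8\ell)^j.
\]
The final bound is trivial for $j=0$.

For real $\zeta$, we change variables in the Gaussian integral. The matrix $I-SL$ is block triangular, so its determinant factorizes, and
\[
F(\zeta)=\E\Bigl[Z_{\sigma_1}\cdots Z_{\sigma_j}\prod_{t=1}^N\rho_t\Bigr],\qquad\rho_t=\det(I-S_tL_{tt})\exp\Bigl(\xi_t\cdot S_tY_t-\tfrac12|S_tY_t|^2\Bigr).
\]
As a function of $\zeta$, the factor $\rho_t$ depends only on the variables with time index $t$. At $\zeta=0$ it equals one, and its derivative with respect to $\zeta_{t,\alpha\beta}$ is $\Xi_{t,\alpha\beta}$. The times in a chain are distinct. Hence the expectation in \eqref{eq:bessel} is the Taylor coefficient of $F$ at the monomial indexed by $\bb$. Parseval's identity on the torus $|\zeta_{t,\alpha\beta}|=1/(2\ell)$ proves \eqref{eq:bessel}.

\emph{Step 2.} We have $\Xi_{t,\alpha\beta}=\omega_{\alpha\beta}\,\wick{Y_{t,\alpha}\xi_{t,\beta}}$. Expand $\Xi_\ba$ over partial pairings, and group the pairings according to which of the $2k$ variables are paired. There are at most $4^k$ such patterns, and we fix one. Let $P\subset\{1,\dots,k\}$ be the set of factors in which both variables are paired, and let $P'$ be its complement. Split $\ba$ accordingly into $\ba_P$ and $\ba_{P'}$.

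By the formula for expectations, the contribution of this pattern to $\sum_\ba c_\ba\Xi_\ba$ is
\[
\sum_{\ba_{P'}}\tilde c(\ba_{P'})\Bigl(\prod_{i\in P'}\omega_{\alpha_i\beta_i}\Bigr)\wick{Z^{\mathrm{free}}},\qquad\tilde c(\ba_{P'})=\sum_{\ba_P}c_\ba\,\E\bigl[Z^{\mathrm{paired}}\,\Xi_{\ba_P}\bigr].
\]
Here $Z^{\mathrm{free}}$ and $Z^{\mathrm{paired}}$ are the products of the unpaired and paired variables of the factors in $P'$. The latter consists of at most $|P'|$ distinct coordinates. The Cauchy--Schwarz inequality and \eqref{eq:bessel} give $\|\tilde c\|_{\ell^2}\le(8\ell)^k\|c\|_{\ell^2}$.

For each factor with exactly one paired variable, we now sum over the index $\alpha_i$ or $\beta_i$ of that variable, keeping $t_i$ fixed. Rows and columns of $\omega$ have $\ell^2$ norm at most one. Hence including the weights and performing these sums does not increase the $\ell^2$ norm of the coefficients. As the times are increasing, the set of unpaired coordinates determines all remaining indices. The contribution thus has the form
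\[
\sum_Eb_E\,\wick{\textstyle\prod_{\sigma\in E}Z_\sigma},\qquad\|b\|_{\ell^2}\le(8\ell)^k\|c\|_{\ell^2},
\]
where $E$ runs over sets of $k'\le2k$ distinct coordinates, with $k'$ fixed by the pattern.

The Gram matrix of these Wick products consists of permanents of submatrices of $QQ^\top$. It is the compression of $(QQ^\top)^{\otimes k'}$ to an orthonormal family of symmetric tensors, so its norm is at most $(2\ell)^{4k}$. The contribution of the pattern therefore has $L^2$ norm at most $(2\ell)^{2k}(8\ell)^k\|c\|_{\ell^2}$. Summing over the patterns completes the proof.
\end{proof}

\section{Learning Parabolic Green's Functions from One Pair}\label{sec:learning}

We now state the main theorem, in the original variables.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain. There is $C_*=C_*(\Omega,T,\lambda,\Lambda)$ with the following property. For $\epsilon,\delta\in(0,1/2]$ and $M=(\epsilon\delta)^{-C_*}$, one can construct, independently of $A$,
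\begin{itemize}
\item at most $M$ smooth functions $g_j$ on $\U$, with $\sum_jg_j^2\le1$ and $\sum_j|\nabla_{x,t}g_j|^2\le M$,
\item a regular grid of at most $M$ points in $\U$, and
\item an algorithm that performs at most $M$ arithmetic operations,
\end{itemize}
such that the following holds for every $A\in\cA$. Let $u$ solve \eqref{eq:pde} with the single forcing term $f=\sum_j\xi_jg_j$, where the $\xi_j$ are independent standard Gaussian variables. Given the $\xi_j$ and the values of $u$ on the grid, each value with an arbitrary error of size at most $1/M$, the algorithm returns a piecewise constant function $\tilde G$ such that
\[
\|G-\tilde G\|_{L^1(\U\times\U)}\le\epsilon\,\|G\|_{L^1(\U\times\U)}
\]
with probability at least $1-\delta$.
\end{theorem}

The proof takes the next four subsections. We first treat an idealized experiment with impulsive forcing and exact averages, and remove both idealizations in Section~\ref{sec:robust}.

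\subsection{The Forcing Term and the Estimator}

We return to the rescaled variables. Let $m_0\le K\le R_*$ and
\[
\cI=\bigl\{(p,i):p\in\cZ\cup(\cZ-\be_1),\ i\le2^{nK}\bigr\}.
\]
Draw independent standard Gaussian variables $\xi_{t,\beta}$ and put $\xi_t=\sum_{\beta\in\cI}\xi_{t,\beta}e_\beta$. The idealized forcing term is
\begin{equation}\label{eq:forcing}
f^\circ(x,s)=\sum_{t=1}^N(\partial^*\xi_t)(x)\,\boldsymbol\delta_{t-1}(s),
\end{equation}
where $\boldsymbol\delta_{t-1}$ is the Dirac mass at time $t-1$. The state $u^\circ_t$ at the end of step $t$ and the observation $Y_t$ are
\[
u^\circ_0=0,\qquad u^\circ_t=U_t(u^\circ_{t-1}+\partial^*\xi_t),\qquad Y_t=\Pi_K\partial u^\circ_t.
\]
Our estimator of $U_t\cdots U_{s+1}$ is
\begin{equation}\label{eq:estimator}
\hat P_{t,s}=\cT_K\bigl(\cV[Y_t\xi_t^*]\,\cV[Y_{t-1}\xi_{t-1}^*]\cdots\cV[Y_{s+1}\xi_{s+1}^*]\bigr),
\end{equation}
where $Y_t\xi_t^*$ is the rank-one operator $v\mapsto\langle v,\xi_t\rangle Y_t$.

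In the coordinates indexed by $\cI$, the linear map $L:\xi\mapsto Y$ is causal. By Lemmas~\ref{lem:D} and~\ref{lem:calculus}(a),
\[
\|D^{-1}U_t\partial^*\|=\|\partial U_t^*D^{-1}\|\le C.
\]
Lemma~\ref{lem:calculus}(b) then gives $\|L\|\le C$, uniformly in $N$ and $K$. This bound is the reason for applying differences to both the input and the output. We also have $\E\,Y_t\xi_t^*=\Pi_KW_t\Pi_K$. With the weights \eqref{eq:weights} in \eqref{eq:Xi}, it follows that
\begin{equation}\label{eq:split}
\cV[Y_t\xi_t^*](z)=\cV[W_t](z)+\sum_{\alpha,\beta\in\cI}\Xi_{t,\alpha\beta}\Theta_{\alpha\beta}(z),
\end{equation}
where
\[
\Theta_{\alpha\beta}(z)=\phi(z)\Theta_{\alpha\beta}^{m_0}+\sum_{m=m_0+1}^Kz^m\bigl(\Theta^m_{\alpha\beta}-\Theta^{m-1}_{\alpha\beta}\bigr).
\]

\subsection{Variance of the Estimator}

Let $\hat\Phi_{t,s}(z)$ denote the product inside $\cT_K$ in \eqref{eq:estimator}.

\begin{proposition}\label{prop:variance}
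There are constants $C_1\ge1$ and $\nu>0$ such that, for all $v\in\cH$, $0\le s<N$, and $0\le k\le K$,
\begin{equation}\label{eq:variance}
\frac1N\sum_{t=s+1}^N\E\bigl\|[z^k](\hat\Phi_{t,s}-\Phi_{t,s})v\bigr\|^2\le C_1^kN^{-\nu}\|v\|^2.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:split}, modulo $z^{K+1}$ we have $(\hat\Phi_{t,s}-\Phi_{t,s})v=\sum_\ba\Xi_\ba c^t_\ba(z)$. The sum runs over nonempty chains with times in $(s,t]$, and for a chain of length $j$,
\[
c_\ba^t(z)=\Phi_{t,t_j}\Theta_{\alpha_j\beta_j}\Phi_{t_j-1,t_{j-1}}\cdots\Theta_{\alpha_1\beta_1}\Phi_{t_1-1,s}\,v.
\]
These vectors are deterministic. We first bound them on a small circle.

By \eqref{eq:noise} and $\phi(0)=0$, there is a constant $z_0\in(0,1)$ such that
\begin{equation}\label{eq:smallnoise}
\sum_{\alpha,\beta}\|B\Theta_{\alpha\beta}(z)w\|^2\le\frac{\kappa_0}4\|BD\|^{1/2}\|Dw\|^2,\qquad|z|=z_0,\quad\|B\|\le1.
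\end{equation}
Here $z_0$ does not depend on $K$, because the sum over $m$ is dominated by a geometric series. Fix such a $z$. Take auxiliary independent standard Gaussian variables $\gamma_{t,\alpha\beta}$ and define
\[
w_s=v,\qquad w_t=V_t(z)w_{t-1}+\sum_{\alpha,\beta\in\cI}\gamma_{t,\alpha\beta}\Theta_{\alpha\beta}(z)w_{t-1}.
\]
Products of the $\gamma_{t,\alpha\beta}$ along chains are orthonormal, so
\[
\sum_\ba\|c_\ba^t(z)\|^2=\E\|w_t-\Phi_{t,s}v\|^2.
\]
The stability of $V_t(z)$ and \eqref{eq:smallnoise} with $B=I$ give $\E\|w_t\|^2\le\E\|w_{t-1}\|^2-\frac{\kappa_0}4\E\|Dw_{t-1}\|^2$. Hence $\sum_t\E\|Dw_{t-1}\|^2\le C\|v\|^2$. Next, the terms of the Duhamel formula
\[
w_t-\Phi_{t,s}v=\sum_{r=s+1}^t\sum_{\alpha,\beta}\gamma_{r,\alpha\beta}\Phi_{t,r}\Theta_{\alpha\beta}w_{r-1}
\]
are orthogonal. We apply \eqref{eq:smallnoise} with $B=\Phi_{t,r}(z)$ and use Lemma~\ref{lem:calculus}(c) to obtain
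\begin{equation}\label{eq:circle}
\sum_t\sum_\ba\|c_\ba^t(z)\|^2\le C\sum_t\sum_{r=s+1}^t(t-r+1)^{-\nu}\,\E\|Dw_{r-1}\|^2\le CN^{1-\nu}\|v\|^2.
\end{equation}

Parseval's identity on $|z|=z_0$ now gives $\sum_t\sum_\ba\|[z^k]c_\ba^t\|^2\le Cz_0^{-2k}N^{1-\nu}\|v\|^2$. Since $\Theta_{\alpha\beta}(0)=0$, only chains of length at most $k$ contribute to the coefficient of $z^k$. Applying Theorem~\ref{thm:moment} to each of these lengths proves \eqref{eq:variance}.
\end{proof}

We choose $N=2^{q_0K}$, where $q_0$ is a positive integer with $2^{q_0\nu}\ge4C_1\varrho^2$. Combining \eqref{eq:truncation} and \eqref{eq:variance} yields
\begin{equation}\label{eq:mse}
\frac1N\sum_{t=s+1}^N\E\|(\hat P_{t,s}-U_t\cdots U_{s+1})v\|^2\le C\varrho^{-2K}\|v\|^2.
\end{equation}
The right-hand side is a negative power of $N$.

\subsection{From Propagators to the Green's Function}\label{sec:global}

In this subsection we use the original variables and identify the two spatial $L^2$ spaces by the unitary dilation. Let $H$ be a multiple of $h$. Let $Q_1,Q_2,\dots$ be the cubes of the grid $H\Z^n$ that are contained in $\Omega$, and put $\chi_i=H^{-n/2}1_{Q_i}$. For integers $1\le s<t\le N$, define
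\begin{equation}\label{eq:Ghat}
\hat G=H^{-n}\langle\hat P_{t,s}\chi_j,\chi_i\rangle\quad\text{on}\quad Q_i\times\bigl((t-1)h^2,th^2\bigr]\times Q_j\times\bigl((s-1)h^2,sh^2\bigr],
\end{equation}
and set $\hat G=0$ elsewhere. Define $G^\sharp$ in the same way with $U_t\cdots U_{s+1}$ in place of $\hat P_{t,s}$. Its values are the averages of $G(\cdot,th^2,\cdot,sh^2)$ over $Q_i\times Q_j$.

For $h^2\le\sigma\le1$, we have
\[
\|G-G^\sharp\|_{L^1}\le C\bigl(\sigma+H+\sigma^{-(n+1)/2}H^\mu\bigr).
\]
Indeed, by the mass bounds in \eqref{eq:gauss}, time lags below $2\sigma$ contribute at most $C\sigma$. Points with $x$ or $y$ outside the cubes contribute at most $CH$, because the uncovered part of $\Omega$ has measure at most $CH$. On the remaining set we use \eqref{eq:holder}. Take $\sigma=c\epsilon$ and $H$ comparable to $\sigma^{(n+3)/(2\mu)}$. If $c$ is small, the second bound in \eqref{eq:mass} gives $\|G-G^\sharp\|_{L^1}\le\frac\epsilon3\|G\|_{L^1}$.

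There are at most $CH^{-n}$ cubes, so \eqref{eq:mse} gives
\[
\E\|\hat G-G^\sharp\|_{L^1}^2\le C\,\E\|\hat G-G^\sharp\|_{L^2}^2\le Ch^4\sum_{s<t}\sum_j\E\|(\hat P_{t,s}-U_t\cdots U_{s+1})\chi_j\|^2\le CH^{-n}\varrho^{-2K}.
\]
Set $K=\lceil C_2\log(1/(\epsilon\delta))\rceil$ with a large constant $C_2$. Then $K\ge m_0$, and $h$ is small enough for the above choices of $\sigma$ and $H$. By Chebyshev's inequality,
\begin{equation}\label{eq:ideal}
\|G-\hat G\|_{L^1}\le\tfrac23\epsilon\,\|G\|_{L^1}\quad\text{with probability at least }1-\delta/2.
\end{equation}
Moreover, $N=2^{q_0K}\le(\epsilon\delta)^{-C}$.

\subsection{Smooth Forcing, Measurement Errors, and Cost}\label{sec:robust}

We work again in the rescaled variables. Let $\psi$ be a smooth probability density supported in $\{|x|<1,\ 0<s<1\}$. For a dyadic number $\eta\le2^{-K}$, put $\psi_\eta(x,s)=\eta^{-n-2}\psi(x/\eta,s/\eta^2)$. The actual forcing term is $f=\psi_\eta*f^\circ$, restricted to $\Omega_h\times[0,N]$. We read its response $u$ at the times $t=1,\dots,N$ and the points of $\eta\Z^n\cap\Omega_h$, with errors of size at most $\eta$.

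Let $\tilde u_t$ be constant on each cube $x+[0,\eta)^n$, $x\in\eta\Z^n$, with value equal to the reading at $x$, or to zero if $x\notin\Omega_h$. The algorithm computes $\tilde Y_t=\Pi_K\partial\tilde u_t$ and evaluates \eqref{eq:estimator} and \eqref{eq:Ghat} with $\tilde Y_t$ in place of $Y_t$. We denote the resulting products by $\tilde\Phi_{t,s}$ and the output by $\tilde G$.

All the operators involved preserve $\Pi_K\cH$, which contains the $\chi_j$ and has dimension at most $N^C$. We restrict them to this space and regard them as power series modulo $z^{K+1}$, with the submultiplicative norm $\|F\|_*=\sum_{k\le K}\|[z^k]F\|$. Applying \eqref{eq:variance} to an orthonormal basis gives $\E\|\hat\Phi_{t,s}\|_*^2\le N^C$. By Markov's inequality and a union bound, with probability at least $1-1/N$,
\begin{equation}\label{eq:good}
\max_{t,\beta}|\xi_{t,\beta}|\le N^C\qquad\text{and}\qquad\max_{s\le t}\|\hat\Phi_{t,s}\|_*\le N^C.
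\end{equation}
This event depends neither on $\eta$ nor on the measurement errors, and we assume that it holds.

Every pulse that affects $u(\cdot,t)$ ends before time $t-1/2$. Hence \eqref{eq:holder} gives
\[
|u(x',t)-u_t^\circ(x)|\le C\eta^\mu\sum_{r\le t}\|\partial^*\xi_r\|_{L^1}\le N^C\eta^\mu,\qquad|x-x'|\le\sqrt n\,\eta.
\]
Thus $\|\tilde Y_t-Y_t\|\le N^C\eta^\mu$. By the explicit formulas for $\cL_m$, the differences $X_t=\cV[\tilde Y_t\xi_t^*]-\cV[Y_t\xi_t^*]$ satisfy $\|X_t\|_*\le N^C\eta^\mu$. Let $\Delta=\max_{s\le t}\|\tilde\Phi_{t,s}-\hat\Phi_{t,s}\|_*$. The identity
\[
\tilde\Phi_{t,s}-\hat\Phi_{t,s}=\sum_{r=s+1}^t\hat\Phi_{t,r}X_r\tilde\Phi_{r-1,s}
\]
and \eqref{eq:good} give $\Delta\le N^C\eta^\mu(1+\Delta)$. Choosing $\eta=N^{-C_3}$ with a large integer $C_3$, we conclude that, in the original variables,
\[
\|\tilde G-\hat G\|_{L^1}\le CH^{-n}\Delta\le\tfrac13\epsilon\,\|G\|_{L^1}.
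\]
Since $1/N\le\delta/2$, this and \eqref{eq:ideal} prove the error bound in Theorem~\ref{thm:main}.

It remains to count resources. There are at most $N^C$ Gaussian variables and grid points. In the original variables, the functions that multiply the $\xi_{t,\beta}$, and their first derivatives, are bounded by $N^C$. We multiply the forcing term by $N^{-C}$ to ensure $\sum_jg_j^2\le1$ and let the algorithm undo this scaling. The admissible measurement error is then still a fixed negative power of $N$. Finally, the algorithm consists of $N^C$ sums, products, and inverses of matrices of size at most $N^C$. As $N\le(\epsilon\delta)^{-C}$, the proof of Theorem~\ref{thm:main} is complete.\qed

\subsection{Lower Bounds}

At least one pair is clearly needed when $\lambda<\Lambda$. We show that two other features of Theorem~\ref{thm:main} are also necessary.

\begin{proposition}\label{prop:lower}
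Let $\lambda<\Lambda$. There are $\epsilon_0,c>0$ such that the following hold for $\epsilon<\epsilon_0$, even if $A$ is known to be symmetric.
\begin{enumerate}
\item[(a)] A deterministic algorithm that always achieves relative $L^1$ error $\epsilon$ needs at least $n$ pairs, even with adaptive inputs and exact outputs.
\item[(b)] A randomized algorithm that achieves relative $L^1$ error $\epsilon$ with probability at least $1/2$ for every $A$ must, in the worst case, read at least $c/\epsilon$ bits from the outputs. This holds however many pairs it uses.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a_0=(\lambda+\Lambda)/2$ and $a_1=(\Lambda-\lambda)/2$. Since $\|G\|_{L^1}\le C$, it suffices to consider absolute errors.

(a) Suppose that the algorithm receives at most $n-1$ responses when $A=a_0I$. Choose a measurable unit field $\zeta(x,t)$ orthogonal to all their spatial gradients. For $0<b\le a_1$, the coefficient $A_b=a_0I+b\zeta\zeta^\top$ produces the same responses. Fix $w_1,\dots,w_n\in C_c^\infty(\Omega\times(0,T))$ with $\nabla w_l=\be_l$ on a cylinder $Q$. Let $y_l$ be the solution for $A_b$ with forcing term $(\partial_t-a_0\Delta)w_l$. The energy estimate gives $\|\nabla(y_l-w_l)\|\le Cb$, and testing with $w_l$ gives
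\[
\sum_l\int_\U(w_l-y_l)(-\partial_t-a_0\Delta)w_l=b\sum_l\int_\U(\zeta\cdot\nabla y_l)(\zeta\cdot\nabla w_l)\ge b|Q|-Cb^2.
\]
The left-hand side is at most $C\|G_{A_b}-G_{a_0I}\|_{L^1}$. For a small fixed $b$, the two Green's functions are therefore a fixed distance apart, although the algorithm cannot distinguish them.

(b) Divide $[T/2,T]$ into $J\ge8$ equal intervals. Let $\psi_j$ equal $1$ and $-1$ on the two halves of the $j$th interval, and zero elsewhere. For $b\in\{0,1\}^J$, take $A=a_b(t)I$ with $a_b=a_0+a_1\sum_jb_j\psi_j$. Pairing $G$ in $x$ and $y$ with the normalized first Dirichlet eigenfunction, which is bounded, gives $\exp(-\lambda_1\int_s^ta_b)$, where $\lambda_1$ is the first eigenvalue. Integrating over $s<T/2<t$, we obtain
\[
\|G_b-G_{b'}\|_{L^1}\ge cJ^{-2}\sum_j|b_j-b_j'|.
\]
The Gilbert--Varshamov bound provides at least $2^{J/8}$ words at mutual Hamming distance at least $J/8$. If $J$ is a small multiple of $1/\epsilon$, no output is accurate for two of them. For each value of its random seed, an algorithm that reads at most $B$ bits has at most $2^B$ possible outputs. Its average success probability over these words is thus at most $2^{B-J/8}$, which forces $B\ge J/8-1$.
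\end{proof}

\section{Summary and Discussion}\label{sec:discussion}

The randomized sample complexity of learning a parabolic Green's function with bounded measurable coefficients is one, and this count is attained with polynomial resolution, precision, and work. The argument depends on the direction of time in two places. Time ordering makes the Green's function multilinear in quantities that are each probed with fresh randomness, and causality makes the Gaussian density factorize in Theorem~\ref{thm:moment}.

The result has limitations. The exponent $C_*$ depends on the ellipticity constants and is not optimized, so we make no claim of practical efficiency. The gap between this exponent and the lower bound of Proposition~\ref{prop:lower}(b) is open. The covariance kernel of the forcing term is designed for the proof, and we do not know whether a generic kernel would also give a polynomial rate. Finally, we assume a Lipschitz boundary. This is the setting in which \citet{BKST} introduce the problem, but their theorem is stated under an interior cone condition, whereas \eqref{eq:holder} and Lemma~\ref{lem:D} also use the thickness of the complement of $\Omega$.

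\end{document}
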